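# Conformal Prediction Intervals for Time-Series without Consistency: The Sharp Coverage Gap of EnbPI

Claude

*Autonomous unpublished manuscript*

**Layout.** 1. Introduction. 2. Problem Setup and Algorithm. 3. Theoretical Analyses. 4. Examples. 5. Conclusion and Extension.

## 1. Introduction

**Goal.** EnbPI (Xu and Xie, 2021) turns a bootstrap ensemble, trained on $T$ observations of a time-series, into prediction intervals. Its main theorem bounds the gap between actual and nominal coverage by
$$C\big((\log T/T)^{1/3}+\delta_T^{2/3}\big),\tag{1}$$
where $\delta_T$ is the estimation error of the ensemble. This bound does not vanish for a misspecified model. For $\delta_T=T^{-1/4}$ it is only $T^{-1/6}$. This paper removes the need for consistency and finds the exact rate that remains.

**Challenges.** The base learner is arbitrary and may be unstable. The data are dependent. The same observations serve for training and calibration, so each one affects the residuals of the others.

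**Conformal prediction.** The closest results fall into three groups.

1. *Consistent models.* The analysis of EnbPI builds on Chernozhukov et al. (2018). Its journal version (Xu and Xie, 2023) has first term $(\log T/T)^{1/2}$ for i.i.d. errors, and keeps $\delta_T^{2/3}$.
2. *Separate training and calibration data.* Oliveira et al. (2024), Barber and Pananjady (2026) and Zhai et al. (2026) need no consistency. For a pretrained model and $\beta$-mixing data, Barber and Pananjady bound the coverage loss by $\min_\ell\{\ell/(T+1)+2\beta(\ell)\}$.
3. *Stable models.* Suppose a deletion moves a prediction by more than $\varepsilon$ with probability at most $\nu$. For i.i.d. data, the $\varepsilon$-inflated jackknife loses at most $2\sqrt\nu$ in coverage (Barber et al., 2021); see also Steinberger and Leeb (2023) and Wang et al. (2023). Bagging a bounded learner gives $\varepsilon^2\nu=O(1/T)$ (Soloff et al., 2024), hence a loss $O(T^{-1/4})$ under a bounded density. The closest work is Jiang et al. (2026), who extend the jackknife to mixing series by leaving out a window of length $\ell$. Their bound for approximately Markov series is of order $(\nu+\beta(\ell)+\beta^*(\ell)+\ell/T)^{1/2}$, where $\beta^*$ is a conditional mixing coefficient. They also treat non-Markov series. Their guarantees are one-sided and concern an inflated interval.

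**Contribution.** Let EnbPI resample blocks of length $\ell$, and let $\sigma^2$ be the bootstrap variance of one base prediction. For a large ensemble the results are as follows.

1. For stationary $\beta$-mixing data and any base learner, the two-sided gap of the uninflated interval is
$$O\big(\ell/T+\beta(\ell)+(\sigma^2\ell/T)^{1/3}\big).$$
Under geometric mixing this is $O\big(\sigma^{2/3}(\log T/T)^{1/3}+\log T/T\big)$. The sum in (1) becomes a product, and the bias of the learner drops out.
2. This rate is attained, including the logarithm. If $\beta(k)\le k^{-\gamma}$, the worst-case rate for bounded learners, with a tuned block length, is $T^{-\gamma/(3\gamma+1)}$.
3. For arbitrary non-stationary exogenous features and smooth symmetric errors, the same bound holds with an extra $O(\delta_T^2)$. The exponent $2$ is optimal.

For independent data these results apply to the original algorithm. The hypotheses differ from those of (1), and Section 3.2 compares them.

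## 2. Problem Setup and Algorithm

### 2.1 Data and Objective

Let $Y_t=f(X_t)+\epsilon_t$ with $X_t\in\mathbb R^d$, and write $Z_t=(X_t,Y_t)$. The first $T$ observations are available for training. Fix $\alpha\in(0,1)$. For $t>T$ and an interval $C^\alpha_{T,t}$, define
$$\operatorname{gap}_t=\big|P(Y_t\notin C^\alpha_{T,t})-\alpha\big|.$$

The $p$ quantile of $n$ numbers is the $\lceil pn\rceil$-th smallest. For a strictly stationary sequence, $\beta(k)$ is the total variation distance between the joint law of its past (times $\le0$) and future (times $\ge k$) and the product of their laws.

### 2.2 Algorithm

The base learner $\mathcal A$ is any measurable regression algorithm. It may be randomized and may depend on the order of its input.

Choose a block length $\ell\ge1$ and $r\in\{0,1\}$, and put
$$K=\lfloor T/\ell\rfloor-r,\qquad n=K\ell,\qquad \rho=r\ell .$$
Assume $K\ge12$, so that $n\ge 6T/7$. Divide $\{1,\dots,n\}$ into $K$ consecutive blocks. The *window* of block $j$ is $W_j=\{j-r,\dots,j+r\}$, taken modulo $K$.

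**Part 1: Training.** For $b=1,\dots,B$, draw a bag of $K$ blocks uniformly with replacement. Apply $\mathcal A$ to it to obtain $\hat f^b$.

**Part 2: Residuals.** Let $\hat f_{-j}$ be the mean of the models whose bags miss $W_j$. If there are none, use one extra model whose bag is drawn conditionally on missing $W_j$. For $i$ in block $j$, set $\mu_i=\hat f_{-j}$ and $R_i=|Y_i-\mu_i(X_i)|$.

**Part 3: Interval construction.** For $t>T$, let the centre $\mu_t(x)$ be either the mean or the $(1-\alpha)$ quantile of $\{\hat f_{-j}(x)\}_{j\le K}$. Set $R_t=|Y_t-\mu_t(X_t)|$, and return
$$C^\alpha_{T,t}=\mu_t(X_t)\pm(1-\alpha)\text{ quantile of }\{R_i\}_{i\in I}.$$
Here $I$ is any deterministic set of $n$ indices from $\{1,\dots,n\}\cup\{T+1,\dots,t-1\}$. This covers sliding with any batch size.

With $(\ell,r)=(1,0)$ this is the original EnbPI with mean aggregation. Dependent data call for $r=1$. Block resampling (Künsch, 1989) is suggested for EnbPI by Xu and Xie (2023). Excluding temporal neighbours follows Burman et al. (1994) and Jiang et al. (2026). Reusing bags for leave-out predictions follows Kim et al. (2020).

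### 2.3 Prediction

Hold the data fixed. Let $\bar f_W(x)$ and $v_W(x)$ be the mean and variance of $\hat f^1(x)$, conditional on its bag missing the set of blocks $W$. Put $W(i)=W_j$ for $i$ in block $j$, and $W(i)=\emptyset$ for $i>T$. Define
$$\sigma^2=\max\Big\{\frac1n\sum_{i\in I}E\,v_{W(i)}(X_i),\ E\,v_\emptyset(X_t)\Big\},$$
$$\delta^2=\max\Big\{\frac1n\sum_{i\in I}E(\mu_i(X_i)-f(X_i))^2,\ E(\mu_t(X_t)-f(X_t))^2\Big\}.$$

Thus $\delta$ is the mean-square version of $\delta_T$, while $\sigma$ does not involve $f$. The quantity $\sigma$ is at most the root mean squared out-of-bag estimation error of a single bootstrap model. If all predictions lie in a fixed interval of length $M$, then $\sigma\le M/2$, however poor the learner is.

## 3. Theoretical Analyses

### 3.1 Theoretical Guarantee

Each upper bound uses one of two alternative assumptions. Neither restricts estimation quality.

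**Assumption 1 (stationary data).** The sequence $(Z_t)$ is strictly stationary with coefficients $\beta(k)$. The conditional CDF of $Y_t$ given $X_t$ is $L$-Lipschitz. The features may include past responses.

**Assumption 2 (arbitrary features).** The sequence $(X_t)$ is arbitrary and independent of $(\epsilon_t)$. The errors are strictly stationary with coefficients $\beta(k)$. Their marginal density is symmetric about $0$, bounded by $L$, and $L'$-Lipschitz.

The constant $C$ is absolute for the mean centre and depends only on $\alpha$ for the quantile centre.

**Theorem 1.** *Under Assumption 1, for every learner, every $B\ge1$ and every $t>T$,*
$$\operatorname{gap}_t\le C\Big\{\frac\ell T+\beta(\rho+1)+(L\zeta)^{2/3}\Big\},\qquad \zeta^2=\min\Big\{\delta^2,\ \sigma^2\Big(\frac\ell T+\frac1B\Big)\Big\}.\tag{2}$$
*If all predictions lie in a fixed interval of length $M$ and $B\ge2$, then also*
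$$\operatorname{gap}_t\le C\Big\{\frac\ell T+\beta(\rho+1)+\Big(\frac{L^2\sigma^2\ell}T\Big)^{1/3}+(1+LM)\sqrt{\frac{\log B}B}\Big\}.\tag{3}$$

**Theorem 2.** *Under Assumption 2, both statements of Theorem 1 hold with $2L'\delta^2$ added to the right-hand side.*

**Theorem 3.** *Let $\ell$, $r$, a number $s>0$ and an integer $1\le m\le\min(\ell,\rho+1)$ depend on $T$. Put $h=(s^2m/n)^{1/3}/100$, and suppose that*
$$\ell h/m\to0,\qquad nh^2\to\infty,\qquad nh/m\to\infty .$$
*For all large $T$, there are a process and a learner with the following properties.*

- *Assumption 1 holds with $L=1$ and $\beta(k)\le4h\,\mathbf 1\{k<m\}$.*
- *All predictions lie in $[-2s,0]$, so $\sigma\le s$.*
- *For all sufficiently large $B$, $\ P(Y_{T+1}\in C^\alpha_{T,T+1})\le1-\alpha-h/2$.*

**Corollary.** *Take the supremum of $\limsup_{B\to\infty}\operatorname{gap}_{T+1}$ over learners with predictions in an interval of length $2s$, and over processes in the class below that satisfy Assumption 1 with $L=1$. For fixed $\alpha$ and $\lambda,\gamma>0$, its exact order is:*

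| Class | Algorithm | Range of $s$ | Worst-case gap |
|---|---|---|---|
| i.i.d. | $\ell=1,\ r=0$ | $T^{-1/4}\ll s\le1$ | $s^{2/3}T^{-1/3}$ |
| $\beta(k)\le e^{-\lambda k}$ | $\ell=\lceil\lambda^{-1}\log T\rceil,\ r=1$ | $T^{-1/4}\le s\le1$ | $s^{2/3}(\log T/T)^{1/3}$ |
| $\beta(k)\le k^{-\gamma}$ | $\ell=\lceil T^{1/(3\gamma+1)}\rceil,\ r=1$ | $s=1$ | $T^{-\gamma/(3\gamma+1)}$ |

*Proof.* The upper bounds follow from (2). For the lower bounds, apply Theorem 3 with $m=1$, $m=\lfloor(4\lambda)^{-1}\log T\rfloor$ and $m=\ell$, respectively. Its three limit conditions hold in each case. The process lies in the stated class for large $T$: in the second row $4h\le T^{-1/4}\le e^{-\lambda m}$, and in the third $4h\sim0.04\,m^{-\gamma}$. ∎

### 3.2 Remarks

1. **Rate.** For summable coefficients, take $r=1$, $\ell=\lceil\sqrt T\rceil$ and $B\ge\sqrt T$. Then (2) is
$$O\big(T^{-1/2}+\min\{\delta^{2/3},\ \sigma^{2/3}T^{-1/6}\}\big).$$
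Under geometric mixing with $\sigma,\delta=O(T^{-1/4})$ and $B\ge T/\ell$, Theorems 1 and 2 give $O(T^{-1/2}\log^{1/3}T)$, where (1) gives $T^{-1/6}$.

2. **Comparison with stability bounds.** Inserting $\nu=\sigma^2\ell/(T\varepsilon^2)$ into a bound of the form $\varepsilon+(\nu+\beta)^{1/2}$ gives $(\sigma^2\ell/T)^{1/4}+\sqrt\beta$. Theorem 1 raises these exponents to $1/3$ and $1$. At $\sigma=0$ it has the order $\ell/T+\beta(\ell)$ known for a pretrained model.

3. **Conditional coverage.** Theorem 2 allows deterministic features. It therefore holds conditionally on the whole feature path, including $X_t$, with $\sigma$ and $\delta$ computed conditionally.

4. **Assumptions.** The bound (1) needs only strongly mixing errors and restricts neither the features nor $B$, so it covers cases not treated here. The present results use $\beta$-mixing, and they remove $\delta^{2/3}$ only as $B$ grows. By (3), $B\gtrsim(T/\ell)^{2/3}\log T$ suffices for the rate $(\ell/T)^{1/3}$. Some change of setting is unavoidable: without consistency, the ordinary bootstrap fails on dependent data (Section 4.2), and so do intervals for non-stationary features (Section 4.3).

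### 3.3 Proofs

Coverage is determined by the rank of $R_t$ among $\{R_i\}_{i\in I}$. The rank of a calibration residual $R_k$ is uniform on average over $k$. The proof compares the two ranks after removing the window of $k$ from all the other predictors. It uses no concentration inequality for the empirical CDF.

Fix $t>T$ and put $\theta=3\beta(\rho+1)$. Let $\omega$ collect the bags and random seeds, which are independent of the data. For a set $A$ of times, let $\mathcal F_A$ be generated by $\omega$ and the $Z_j$ with $|j-i|>\rho$ for all $i\in A$. By construction, $\mu_t$ is $\mathcal F_t$-measurable, and $\mu_i$ is $\mathcal F_{i,t}$-measurable for $i\in I$.

**Lemma 1.** *Fix a time $i$.*

*(a) Under Assumption 1, the joint law of $Z_i$ and $(\omega,(Z_j)_{|j-i|>\rho})$ is within total variation $\theta$ of the product law. Under Assumption 2, the same holds for $\epsilon_i$ and $(\omega,(X_j)_j,(\epsilon_j)_{|j-i|>\rho})$.*

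*(b) Under either assumption there is an event $G_i$, on an enlarged probability space, such that $P(G_i^c)\le2\theta$ and*
$$P\big(G_i,\ |Y_i-c|\in J\big)\le2L\,E|J|\tag{4}$$
*for every real $c$ and interval $J$ that are measurable with respect to $X_i$ and $\mathcal F_i$.*

*Proof.* (a) Consider the past before $i-\rho$, the term at $i$, and the future after $i+\rho$. Make the past independent of the other two, then make the term at $i$ independent of the future, then restore the joint law of past and future. Each step costs at most $\beta(\rho+1)$. Adjoining independent variables costs nothing.

(b) Let $U=(X_i,\omega,(Z_j)_{|j-i|>\rho})$, and let $Q$ be the law of $(U,Y_i)$. Let $Q'$ keep the law of $U$ but draw $Y_i$ from its conditional law given $X_i$ alone.

Under Assumption 1, both $Q$ and $Q'$ are within $\theta$ of the product law in (a). Under Assumption 2, they are within $\theta$ of each other. Hence the minimum measure $Q\wedge Q'$ has mass at least $1-2\theta$.

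Let $G_i$ be the event that an independent uniform variable is at most $\frac{d(Q\wedge Q')}{dQ}(U,Y_i)$. The law of $(U,Y_i)$ restricted to $G_i$ is $Q\wedge Q'\le Q'$. Under $Q'$, the density of $Y_i$ given $U$ is at most $L$. This gives (4). ∎

The next lemma is the main step. It uses the leave-two-out device of Barber et al. (2021), and the insensitivity of ranks to deleting a window exploited by Barber and Pananjady (2026).

**Lemma 2.** *For $i,k\in I$, let $g_{ik}$ be any $\mathcal F_{i,k,t}$-measurable predictor. For $h>0$, put*
$$D_{ik}=|\mu_i(X_i)-g_{ik}(X_i)|,\qquad \Lambda(h)=\frac1{n^2}\sum_{i,k\in I}E\big[D_{ik}\mathbf 1\{D_{ik}\ge h\}\big],$$
$$\Gamma=\frac1n\sum_{k\in I}\sup_q\big|P(R_k\le q)-P(R_t\le q)\big|,$$
*where $q$ ranges over $\mathcal F_{k,t}$-measurable variables in $[-\infty,\infty]$. Under either assumption,*
$$\operatorname{gap}_t\le\frac{8\rho+5}n+6\theta+8Lh+13\sqrt{L\Lambda(h)}+\Gamma.\tag{5}$$

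*Proof.* Write $\Lambda=\Lambda(h)$ and $e_n=(4\rho+2)/n$, and fix $\eta>0$.

*Step 1: a deterministic comparison.* Let $S_{ik}=|Y_i-g_{ik}(X_i)|$, so that $|S_{ik}-R_i|\le D_{ik}$. Let
$$I_k=\{i\in I:|i-k|>\rho,\ |i-t|>\rho\},$$
which omits at most $ne_n$ indices of $I$. Define
$$H_k(y)=\tfrac1n\#\{i\in I_k:S_{ik}<y\},\qquad N_k(y)=\tfrac1n\#\{i\in I_k:h\le|S_{ik}-y|\le D_{ik}\}.$$
An index $i\in I_k$ is counted by $N_k(y)$ if $S_{ik}<y-h$ and $R_i\ge y$. It is also counted if $R_i\le y$ and $S_{ik}\ge y+h$. Therefore
$$H_k(y-h)-N_k(y)\le\tfrac1n\#\{i\in I:R_i<y\}\le\tfrac1n\#\{i\in I:R_i\le y\}\le H_k(y+h)+N_k(y)+e_n.$$

For real $a$, let $q_k(a)=\sup\{y:H_k(y)<a\}$. This variable is $\mathcal F_{k,t}$-measurable. By left continuity, $H_k(y)<a$ if and only if $y\le q_k(a)$. Suppose $|y-q_k(a)|>h$, and let $u$ lie between the two middle terms of the last display. Then
$$y\le q_k(a)\ \Rightarrow\ u<a+N_k(y)+e_n,\qquad y>q_k(a)\ \Rightarrow\ u\ge a-N_k(y).\tag{6}$$

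*Step 2: few residuals cross $R_k$.* For $|i-k|>\rho$, define
$$E_{ik}=\{D_{ik}\ge h,\ |S_{ik}-S_{ki}|\le2D_{ik}\}.$$
The variables $D_{ik}$, $S_{ki}$ and $g_{ik}(X_i)$ are measurable with respect to $X_i$ and $\mathcal F_i$. By (4),
$$P(G_i\cap E_{ik})\le8L\,E[D_{ik}\mathbf 1\{D_{ik}\ge h\}].$$

If $i$ is counted by $N_k(R_k)$, then $D_{ik}\ge h$ and $|S_{ik}-S_{ki}|\le D_{ik}+D_{ki}$. So $E_{ik}$ or $E_{ki}$ occurs, according to which of $D_{ik}$ and $D_{ki}$ is larger. On $G_k$, it follows that $N_k(R_k)\le\pi+N'_k$, where
$$\pi=\frac1n\sum_{i\in I}\mathbf 1_{G_i^c},\qquad N'_k=\frac1n\sum_{i\in I_k}\big(\mathbf 1_{G_i\cap E_{ik}}+\mathbf 1_{G_k\cap E_{ki}}\big).$$
Here $E\pi\le2\theta$ and $n^{-1}\sum_kEN'_k\le16L\Lambda$. The variable $\pi$ does not depend on $k$, which will keep the bound linear in $\theta$.

*Step 3: calibration points.* Order the $R_k$, $k\in I$, breaking ties by index. Let $u_k$ be the number of predecessors of $k$, divided by $n$. For every real $x$, the fraction of $k$ with $u_k<x$ is within $1/n$ of $[x]:=\min(1,\max(0,x))$.

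On the event $G_k\cap\{N'_k\le\eta\}\cap\{|R_k-q_k(a)|>h\}$, (6) gives
$$\mathbf 1\{u_k<a-\eta-\pi\}\le\mathbf 1\{R_k\le q_k(a)\}\le\mathbf 1\{u_k<a+\eta+\pi+e_n\}.$$
By Markov's inequality and (4), the probability that this event fails, averaged over $k$, is at most $2\theta+16L\Lambda/\eta+4Lh$. Average over $k$ first and then take expectations. For every real $a$,
$$\Big|\frac1n\sum_{k\in I}P(R_k\le q_k(a))-[a]\Big|\le e_n+\frac1n+\eta+4\theta+4Lh+\frac{16L\Lambda}\eta.\tag{7}$$

*Step 4: the test point.* For $i\in I_k$, both $S_{ik}$ and $D_{ik}$ are $\mathcal F_t$-measurable. By (4),
$$\frac1n\sum_{k\in I}E[N_k(R_t)\mathbf 1_{G_t}]\le4L\Lambda.$$
Coverage occurs exactly when $u:=n^{-1}\#\{i\in I:R_i<R_t\}<1-\alpha$. Put $a_-=1-\alpha-\eta-e_n$ and $a_+=1-\alpha+\eta$. For each sign, apply (6) on the event $G_t\cap\{N_k(R_t)\le\eta\}\cap\{|R_t-q_k(a_\pm)|>h\}$. With $w=2\theta+4Lh+4L\Lambda/\eta$, this gives
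$$\frac1n\sum_kP(R_t\le q_k(a_-))-w\le P(Y_t\in C^\alpha_{T,t})\le\frac1n\sum_kP(R_t\le q_k(a_+))+w.$$
Replace $R_t$ by $R_k$ at cost $\Gamma$, and use (7):
$$\operatorname{gap}_t\le2e_n+\frac1n+6\theta+8Lh+2\eta+\frac{20L\Lambda}\eta+\Gamma.$$
Taking the infimum over $\eta$ proves (5). ∎

Bagging supplies good predictors $g_{ik}$. Inequality (8) below is a block version of the stability theorem of Soloff et al. (2024), in the covariance form also used by Barber and Samworth (2026).

**Lemma 3.** *Suppose $\sigma<\infty$, and take $g_{ik}=\bar f_{W(i)\cup W(k)}$, which is $\mathcal F_{i,k,t}$-measurable. Then $D_{ik}\le D'_{ik}+D''_i$ for nonnegative variables satisfying*
$$\frac1{n^2}\sum_{i,k\in I}E(D'_{ik})^2\le\frac{C\sigma^2}K,\qquad \frac1n\sum_{i\in I}E(D''_i)^2\le\frac{C\sigma^2}B.$$
*Moreover,*
$$\frac1n\sum_{k\in I}E(\mu_t(X_t)-\mu_k(X_t))^2\le C\sigma^2\Big(\frac1K+\frac1B\Big).$$
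*In the setting of (3), there is $x_B\le CM\sqrt{\log B/B}$ with $E[D''_i\mathbf 1\{D''_i\ge x_B\}]\le CM/B^2$.*

*Proof.* Fix the data and a point $x$.

*Deleting a window.* Let $W$ be empty or a window, and condition one bag on missing $W$. Let $O_j$ indicate that it also misses $W_j$. Then
$$P(O_j=1)\ge(1-3/(K-3))^K\ge p_0:=e^{-6}.$$
Each window meets at most five windows, including itself. For disjoint $W_j$ and $W_{j'}$, let $p,p'\le3/(K-3)$ be the probabilities that one draw falls in each. Then
$$|\operatorname{Cov}(O_j,O_{j'})|=(1-p)^K(1-p')^K-(1-p-p')^K\le Kpp'.$$
So the covariance matrix of $(O_j)$ has absolute row sums at most $5/4+9K^2/(K-3)^2\le18$, and its operator norm is at most $18$.

Put $c_j=\operatorname{Cov}(\hat f^1(x),O_j)=P(O_j=1)\,(\bar f_{W\cup W_j}(x)-\bar f_W(x))$. By Cauchy–Schwarz,
$$\|c\|^2=\operatorname{Cov}\Big(\hat f^1(x),\sum_jc_jO_j\Big)\le\sqrt{18\,v_W(x)}\,\|c\|.$$
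Hence
$$\sum_{j=1}^K\big(\bar f_{W\cup W_j}(x)-\bar f_W(x)\big)^2\le18p_0^{-2}\,v_W(x).\tag{8}$$

*Finite ensembles.* Let $\Delta_j(x)=|\hat f_{-j}(x)-\bar f_{W_j}(x)|$. The number $N$ of bags missing $W_j$ is binomial with success probability at least $p_0$. Given $N$, the prediction $\hat f_{-j}(x)$ averages $N\vee1$ independent terms with mean $\bar f_{W_j}(x)$. Since $E[1/(N\vee1)]\le2/(p_0B)$,
$$E\Delta_j(x)^2\le\frac{2v_{W_j}(x)}{p_0B}\le\frac{2v_\emptyset(x)}{p_0^2B}.\tag{9}$$

*The centre.* Put $\kappa=1$ for the mean and $\kappa=1/\min(\alpha,1-\alpha)$ for the quantile. At least a fraction $\min(\alpha,1-\alpha)$ of the values lies weakly on each side of the quantile. So for every real $c$, with either centre,
$$|\mu_t(x)-c|\le\frac\kappa K\sum_j|\hat f_{-j}(x)-c|.\tag{10}$$
Together with (8), this gives
$$|\mu_t(x)-\bar f_\emptyset(x)|\le\frac\kappa K\sum_j\Delta_j(x)+C\sqrt{v_\emptyset(x)/K}.\tag{11}$$

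*The decomposition.* For $i$ in block $j$, take
$$D''_i=\Delta_j(X_i),\qquad D'_{ik}=|\bar f_{W(i)}(X_i)-\bar f_{W(i)\cup W(k)}(X_i)|.$$
For $i>T$, let $D''_i$ be the first term on the right of (11) at $x=X_i$, and add the second term to this $D'_{ik}$.

Each window equals $W(k)$ for at most $\ell=n/K$ indices $k\in I$, and $W(k)=\emptyset$ for $k>T$. The first two bounds now follow from (8) and (9). For the third, note that $\mu_k=\mu_t$ when $k>T$. Otherwise, pass from $\mu_t$ to $\bar f_\emptyset$, then to $\bar f_{W(k)}$, then to $\mu_k$, using (11), (8) and (9).

*Bounded predictions.* For $0\le y\le M$, Hoeffding's inequality gives
$$P(\Delta_j>y)\le2Ee^{-2Ny^2/M^2}\le2e^{-p_0By^2/(2M^2)}.$$
Also $\Delta_j\le M$. For $y=2M\sqrt{\log B/(p_0B)}$, it follows that $E(\Delta_j-y)_+\le2M/B^2$. By convexity, $E(D''_i-\kappa y)_+\le2\kappa M/B^2$. Take $x_B=2\kappa y$, and use $D\mathbf 1\{D\ge x_B\}\le2(D-\kappa y)_+$. ∎

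**Proof of Theorem 1.** We may assume $L\zeta\le1$ when proving (2), since otherwise it is trivial.

Let $q$ be $\mathcal F_{k,t}$-measurable. The pair $(\mu_k,q)$ is measurable for both $\mathcal F_k$ and $\mathcal F_t$. By Lemma 1(a), $P(|Y_k-\mu_k(X_k)|\le q)$ and $P(|Y_t-\mu_k(X_t)|\le q)$ are each within $\theta$ of the corresponding probability for an independent copy of $Z_t$. The second event can differ from $\{R_t\le q\}$ only if $|R_t-q|\le|\mu_t(X_t)-\mu_k(X_t)|$. By (4) and Lemma 3,
$$\Gamma\le4\theta+CL\sigma(1/K+1/B)^{1/2}.\tag{12}$$
Alternatively, compare $R_k$ with $|\epsilon_k|$ and $R_t$ with $|\epsilon_t|$. The same argument gives $\Gamma\le6\theta+8L\delta$. Hence $\Gamma\le6\theta+CL\zeta$.

If $\zeta=\delta$, take $g_{ik}=f$. Otherwise take $g_{ik}$ from Lemma 3. In both cases $\Lambda(h)\le C\zeta^2/h$. Now (2) follows from (5) with $h=(\zeta^2/L)^{1/3}$, or with $h\downarrow0$ if $\zeta=0$.

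For (3), we may assume $L^2\sigma^2\le K$. Use Lemma 3 with $h=(\sigma^2/(LK))^{1/3}+2x_B$. Since
$$D_{ik}\mathbf 1\{D_{ik}\ge h\}\le2D'_{ik}\mathbf 1\{D'_{ik}\ge h/2\}+2D''_i\mathbf 1\{D''_i\ge h/2\},$$
we have $\Lambda(h)\le C\sigma^2/(Kh)+CM/B^2$. Insert this and (12) into (5), and use $\sigma\le M/2$. ∎

**Proof of Theorem 2.** Only the bound on $\Gamma$ changes. It rests on a cancellation for symmetric noise that appears in Lei et al. (2018).

Let $p$ be the error density. For finite $q\ge0$, let $\Psi(q,u)=P(|\epsilon_1+u|\le q)$. By symmetry,
$$|\partial_u\Psi(q,u)|=|p(q+u)-p(q-u)|\le2L'|u|.$$
So $|\Psi(q,u)-\Psi(q,0)|\le L'u^2$. This also holds trivially for negative or infinite $q$.

For $j\in\{k,t\}$ and $\mathcal F_{k,t}$-measurable $q$, Lemma 1(a) now gives
$$|P(R_j\le q)-E\Psi(q,0)|\le\theta+L'E(\mu_j(X_j)-f(X_j))^2.$$
Therefore $\Gamma\le2\theta+2L'\delta^2$, and the proof concludes as before. ∎

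## 4. Examples

### 4.1 Sharpness: Proof of Theorem 3

The learner below counts the responses near the target quantile. Leaving such a response out lowers its own residual, which pulls the calibrated endpoint down.

*The process.* Let $X_t\equiv0$, $y_0=1-\alpha$ and $J=(y_0-h,y_0+h]$. Since $h\to0$, we have $J\subset(0,1)$ for large $T$. Let $\xi_t$ be i.i.d. Bernoulli$(p)$ with $1-(1-p)^m=2h$, so that $p\le4h/m$. Put $\chi_t=\max(\xi_{t-m+1},\dots,\xi_t)$.

Given $(\xi_t)$, draw the $Y_t$ independently: uniformly on $J$ if $\chi_t=1$, and uniformly on $[0,1]\setminus J$ otherwise. Then $Y_t$ is uniform on $[0,1]$. Every visit to $J$ belongs to a run of at least $m$ visits.

For $k\ge m$ we have $\beta(k)=0$. Resampling $\xi_{2-m},\dots,\xi_0$ makes the future independent of the past and changes it with probability at most $4h$. So $\beta(k)\le4h$ for all $k\ge1$.

Let $F_n$ be the empirical CDF of $Y_1,\dots,Y_n$. Conditioning on $(\chi_t)$ shows that the covariance of $\mathbf 1\{Y_i\le y\}$ and $\mathbf 1\{Y_j\le y\}$, for $i\ne j$, is at most $2h\mathbf 1\{|i-j|<m\}$. Hence
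$$\operatorname{Var}F_n(y)\le v:=(1+4mh)/n=o(h^2).$$
Similarly, a sum of $N$ distinct $\chi_i$ has variance at most $4Nmh$. The $y_0$ quantile $Q_0$ of $Y_1,\dots,Y_n$ satisfies
$$E(Q_0-y_0)_+\le\int_0^\infty\min(1,v/x^2)\,dx=2\sqrt v=o(h).$$

*The learner.* Let $c(\cdot)$ count the responses in $J$ within a block, window or bag, with multiplicity. Put $\tau=12h/m$. On a bag $S$, the learner returns the constant
$$-s-\operatorname{clip}_{[-s,s]}\big(\tau(c(S)-2nh)\big).$$
This is a nonincreasing, $\tau$-Lipschitz function of $c(S)$.

Consider first the limit $B=\infty$, in which $\hat f_{-j}$ is the constant $\bar f_j:=\bar f_{W_j}$. Put $\bar f_*=\min_j\bar f_j$ and $\Delta=\mu_{T+1}-\bar f_*\ge0$. All predictions are nonpositive. So coverage is the event $Y_{T+1}\le Q$, where
$$Q=\Delta+y_0\text{ quantile of }\{Y_i-(\bar f_{j(i)}-\bar f_*)\}_{i\le n}$$
and $j(i)$ is the block of $i$. In particular $Q\le Q_0+\Delta$. Since $T+1-n\ge m$, the response $Y_{T+1}$ is independent of $Q$.

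*The centre moves little.* Draw a bag missing $W_j$. Replace each draw in $W_k\setminus W_j$ by its image under a fixed bijection onto $W_j\setminus W_k$. The result has the law of a bag missing $W_k$. The total count of the removed draws has mean at most $\frac43c(W_k)$. Since $j$ is arbitrary,
$$0\le\bar f_k-\bar f_*\le\tfrac43\tau\,c(W_k).\tag{13}$$
Now $Ec(W_k)\le6\ell h$, so (10) gives $E\Delta\le96\kappa\ell h^2/m=o(h)$.

*A likely event.* Let $S$ be a bag conditioned on missing $W_2$. Over the data and the bag together, $Ec(S)=2nh$. Conditioning on the data and using the variance bound for sums of $\chi_i$,
$$\operatorname{Var}c(S)\le\tfrac43\cdot4nmh+4nmh\le10nmh.$$
By Chebyshev's inequality,
$$P\big(\tau|c(S)-2nh|>s/2\big)\le5760\,\frac{nh^3}{ms^2}<0.01.$$
Let $\mathcal G$ be the event that the data satisfy all of
$$c(W_2)=0,\qquad P\big(\tau|c(S)-2nh|\le s/2\mid\text{data}\big)\ge0.9,\qquad F_n(y_0+h)\ge y_0+h/2.$$
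These fail with probabilities at most $(3\ell+m)p\le16\ell h/m$, $0.1$ and $4v/h^2$, respectively. Hence $P(\mathcal G)\ge0.9-o(1)$.

*Residuals in $J$ move down.* Work on $\mathcal G$. By (13), $\bar f_2=\bar f_*$. Suppose $c(W_k)\ge m$. Then some block of $W_k\setminus W_2$ has count at least $m/3$, and $S$ contains it with probability at least $1-e^{-1}>0.6$.

Use the coupling above with $j=2$. The count never increases. With probability at least $1/2$, it drops by at least $m/3$ while $\tau|c(S)-2nh|\le s/2$. The prediction then rises by at least $\min(4h,s/2)$. This equals $4h$ for large $T$, because $s^2/h^2=10^6nh/m\to\infty$. Thus $\bar f_k-\bar f_*\ge2h$.

If $Y_i\in J$ and $m\le i\le n-m+1$, a run of $m$ visits through $i$ lies in the window of $i$, since $m-1\le\rho$. For such $i$,
$$Y_i-(\bar f_{j(i)}-\bar f_*)\le y_0-h.$$
The same inequality holds whenever $Y_i\le y_0-h$. For large $T$, it therefore holds for at least $nF_n(y_0+h)-2m\ge ny_0$ indices. So $Q\le y_0-h+\Delta$ on $\mathcal G$.

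*Conclusion.* In all cases, $Q\le y_0+(Q_0-y_0)_++\Delta-h\mathbf 1_{\mathcal G}$, and the right side is nonnegative. Hence, for large $T$,
$$P(Y_{T+1}\le Q)\le y_0-0.9h+o(h)\le y_0-0.8h.$$
Now fix $T$ and let $B\to\infty$. Each $\hat f_{-j}$ converges almost surely to $\bar f_j$, and the upper endpoint is continuous in these values. Bounded convergence gives coverage at most $y_0-h/2$ for all large $B$. ∎

### 4.2 The Ordinary Bootstrap Needs More than Mixing

Let $Y_t$ be i.i.d. uniform on $[0,1]$ and $X_t=(Y_{t-1},Y_{t-2})$. Assumption 1 holds with $\beta(3)=0$.

Given $x=(x_1,x_2)$, let the learner search its bag for a feature whose second coordinate is $x_1$. It returns that feature's first coordinate, or $0$ if there is none. At $X_i$ it returns $Y_i$ when observation $i+1$ is in the bag, and $0$ otherwise. At $X_{T+1}$ it always returns $0$.

With $(\ell,r)=(1,0)$ and $B\to\infty$, we get $R_i\to(1-1/(T-1))^TY_i$ for $i<T$. Letting $T\to\infty$, coverage tends to $(1-\alpha)/e$. Jiang et al. (2026) exhibit the same kind of failure for the ordinary jackknife.

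### 4.3 Non-Stationary Features Cost $\delta^2$

Let $X_t=\mathbf 1\{t>T\}$, $f=0$ and $\epsilon_t$ be i.i.d. standard normal. Let the learner always return $x\mapsto\delta x$, so that $\sigma=0$.

Let $z$ be the $1-\alpha/2$ normal quantile and $\varphi$ the normal density. As $n\to\infty$, coverage at $T+1$ tends to
$$P(|\epsilon_1-\delta|\le z)=1-\alpha-z\varphi(z)\delta^2+O(\delta^4).$$
So the exponent of $\delta$ in the extra term of Theorem 2 cannot be raised.

## 5. Conclusion and Extension

**Conclusion.** On stationary $\beta$-mixing data with a bounded conditional density, block EnbPI with a growing ensemble is asymptotically valid for every bounded learner, whether or not it is consistent. Under geometric mixing, its worst-case gap has the product form $\sigma^{2/3}(\log T/T)^{1/3}$ for $T^{-1/4}\le\sigma\le1$. For arbitrary exogenous features and smooth symmetric errors, estimation error enters quadratically.

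**Extension.** Three questions are not settled here.

1. The dependence on $B$ is not shown to be optimal, and neither is the rate for $\sigma\ll T^{-1/4}$.
2. The lower bounds concern this algorithm at the stated block lengths. Other methods that reuse all the data might have a smaller gap.
3. Lemma 1 decouples an observation from its past and future together. The proof does not extend to strong mixing alone.
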